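\documentclass[oneside,onecolumn]{article}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\wts}{\mathbf{w}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\gest}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm{sync}}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{async}}}
\newcommand{\PoS}{\mathrm{PoS}}

\begin{document}

\title{By How Much Can Stale Gradients Win the Race?\\ The Price of Synchrony in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
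Asynchronous training avoids waiting for stragglers, but so does a synchronous method that cancels them. We ask how much faster the best asynchronous algorithm can be than the best synchronous one, when $P$ learners have i.i.d.\ service times. We give a formula for the largest such speed-up over all learning problems. It holds for a general service-time distribution and is exact up to universal constant factors and an additive $O(\log^* P)$. The speed-up is never more than $O(\log P/\log\log P)$, and this is attained. It is $\Theta(1)$ for exponential service times and $\Theta((\log P)^{1-1/\beta})$ for gamma service times of shape $\beta\ge1$. We also determine both optimal error-runtime trade-offs for ill-conditioned smooth empirical risk minimization. The synchronous runtime is governed by the $\ell_1$ norm of an explicit sequence, and the asynchronous runtime by its $\ell_2$ norm. On this standard class, with Erlang-2 service times, stale gradients beat every synchronous algorithm by a factor of order $\sqrt{\log P}$.
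\end{abstract}

\section{INTRODUCTION}

Large models are trained by many learners that send gradients to a parameter server (PS). The time needed for one gradient is random. The PS must therefore decide what to do with unfinished computations when it updates the model. It can wait for them, cancel them, or let them continue and accept a stale result later.

Dutta, Joshi, Ghosh, Dube and Nagpurkar \cite{dutta2018} proposed comparing these options by their error as a function of wall-clock time, with i.i.d.\ service times from a general distribution. They analyzed four variants of stochastic gradient descent (SGD), called $K$-sync, $K$-batch-sync, $K$-async and $K$-batch-async, and asked whether stale gradients can win the race. Two obstacles stand between such comparisons and a full answer.

\textbf{Unknown Competitors.} An asynchronous method may beat one synchronous method and lose to another that uses deadlines, replication, changing batch sizes or variance reduction. A real win requires a lower bound against all of them.

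\textbf{Dependence on the Problem.} Synchrony may be optimal for one class of objectives and costly for another. A limit on the value of asynchrony should cover classes whose optimal algorithms are still unknown.

This paper overcomes both obstacles, with the following results.
\begin{enumerate}[leftmargin=*]
\item We characterize the \emph{price of synchrony}, the largest ratio of optimal synchronous to optimal asynchronous runtime over all problems, in terms of the service-time distribution (Theorem~\ref{thm:price}). Its worst case is $\Theta(\log P/\log\log P)$.
\item We find both optimal runtimes, up to universal constants, for smooth finite sums in the ill-conditioned regime (Theorem~\ref{thm:erm}). Their ratio is unbounded in $P$.
\item We give one update rule that attains both of these runtimes. It extrapolates gradients of many different ages, and its learning rate does not depend on the number of learners (Theorem~\ref{thm:error}).
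\end{enumerate}

\subsection{RELATED WORKS}

\textbf{Error-Runtime Analysis:}
Our timing model is that of \cite{dutta2018} and its extension \cite{dutta2020}. Dropping the slowest learners was advocated in \cite{chen2016}. Deadlines followed by restarts are classical for randomized algorithms \cite{luby1993}, and are applied to SGD in \cite{mindflayer}. Guarantees for asynchronous SGD under arbitrary delays appear in \cite{mishchenko2022,koloskova2022}.

\textbf{Optimality of Synchronous Methods:}
For smooth objectives, bounded gradient variance and learners of fixed speeds, Tyurin and Richt\'arik \cite{tyurin2023} proved that Rennala SGD is optimal. This method is essentially $K$-batch-sync SGD and uses no stale gradient. Ringmaster ASGD \cite{ringmaster} uses stale gradients and ties with it. The closest work to our question is by Begunov and Tyurin \cite{begunov2026}. For the same class, they show that $K$-sync SGD is within a logarithmic factor of optimal for fixed speeds, and in several regimes with sub-exponential random times. These results compare particular methods on a particular class. They do not bound the gain from asynchrony on other problems, or separate it from all round-based algorithms.

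\textbf{Variance Reduction:}
SPIDER \cite{spider} and PAGE \cite{page} have optimal gradient complexity for non-convex finite sums. Nested batches at several time scales were introduced in \cite{snvrg}. Freya PAGE \cite{freya} is time-optimal for fixed speeds when there are $N\ge P^2$ component functions, and its bounds leave a gap otherwise. A similar gap remains for stochastic objectives \cite{mvr}. Variance reduction under bounded delays is studied in \cite{jiang2026}.

\textbf{Lower Bounds:}
We use the chain functions and random rotations of \cite{carmon2020}, the splitting of a finite sum into independent chains from \cite{spider}, and the view of a parallel algorithm as a dependency graph from \cite{woodworth2018}. Geometrically scaled chains for the Polyak--{\L}ojasiewicz (PL) condition are due to \cite{yue2023}, and were extended to finite sums in \cite{bai2024}. We prove the version that we need.

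\subsection{OUR CONTRIBUTIONS}

An asynchronous system can run short and long computations side by side on different learners. A synchronous system has to take turns between short and long rounds. We show that this difference accounts for essentially the whole advantage of asynchrony.

For the upper bound, we simulate any asynchronous algorithm exactly in synchronous rounds. The simulator reveals each virtual service time gradually, and uses the outcomes of real computations as its coin tosses. For the lower bounds, we build objectives that need progress at many time scales. These bounds apply to all randomized algorithms, with adaptive deadlines and no restriction on where gradients are queried.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:runtime} contains the runtime analysis. The examples, the error analysis and the lower bounds are proved in the Appendix.

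\section{PROBLEM FORMULATION}
\label{sec:model}

We minimize an empirical risk $F(\wts)=\frac1N\sum_{n=1}^N f_n(\wts)$ with infimum $F^*$, starting from a point $\wts_0$. Each $f_n$ is the loss of one sample or one mini-batch. Norms without a subscript are Euclidean.

\subsection{SYSTEM MODEL}

There are $P\ge2$ learners. The PS can launch a \emph{job} $(n,\wts)$ on any idle learner. After a service time $X>0$, the job completes and returns $\nabla f_n(\wts)$. Service times are i.i.d.\ across jobs, with distribution function $G$, and are independent of the contents of the jobs. The PS knows $G$, is notified of completions, and may cancel a job at any time. Communication, cancellation and computation at the PS take no time.

Completions at a given instant are registered before decisions at that instant. Only finitely many jobs are launched in any bounded interval, and termination cancels all running jobs.

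\subsection{PERFORMANCE METRICS}

\begin{defn}[Problem]
A problem consists of a set of instances $(f_1,\dots,f_N,\wts_0)$, an error measure and a tolerance. A randomized algorithm solves it if, on every instance, the expected error of its output $\hat\wts$ is within the tolerance.
\end{defn}

\begin{defn}[Optimal Runtime]
Let $\tau$ be the time at which an algorithm terminates. The optimal runtime of a class of algorithms is the infimum, over its members that solve the problem, of the worst-case value of $\E{\tau}$.
\end{defn}

\subsection{CLASSES OF ALGORITHMS}

\textbf{Asynchronous algorithms:} The PS may read a returned gradient at any time. This is the class of all algorithms, and it contains $K$-async and $K$-batch-async SGD. Its optimal runtime is denoted by $\Ra$.

\textbf{Synchronous algorithms:} The PS reads returned gradients only at \emph{barriers}, where it cancels every running job. The intervals between barriers are \emph{rounds}. Within a round, the PS sees completion notices and may launch, cancel and replicate jobs. It may query different points on different learners, and may end the round adaptively. This class contains $K$-sync and $K$-batch-sync SGD with any schedule for $K$. Its optimal runtime is denoted by $\Rs$.

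\begin{defn}[Price of Synchrony]
$\PoS(G,P)$ is the smallest number such that $\Rs\le\PoS(G,P)\,\Ra$ for every problem.
\end{defn}

\subsection{ASSUMPTIONS}

We assume that $\sup_{u>0}G(u)/u<\infty$. Otherwise, rapid restarts produce gradients at an unlimited rate. We choose the unit of time so that this supremum equals $1$. No moment of $X$ is assumed to be finite. Define
\begin{equation}
\Gamma(t)=Pt\sup_{0<u\le t}\frac{G(u)}{u},\qquad T(K)=\min\{t>0:\Gamma(t)\ge K\}\quad(K>0),\qquad T(0)=0.
\end{equation}
Up to constants, $\Gamma(t)$ is the number of gradients that can be collected in time $t$ with the best deadline, and $T(K)$ is the time needed to collect $K$ gradients. It plays the role that the order statistic $X_{K:P}$ plays in \cite{dutta2018}.

The ratio $\Gamma(t)/t$ is non-decreasing and right-continuous. It is at most $P$, with equality for $t\ge1$. Hence $T(K)$ is non-decreasing, $T(K)/K$ is non-increasing, and $T(K)\ge K/P$ with equality for $K\ge P$. For $u\le t<T(K)$ we have $PG(u)/u\le\Gamma(t)/t<K/t$. Letting $t$ increase to $T(K)$ gives
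\begin{equation}
PG(u)\le uK/T(K)\qquad\text{for all }u<T(K).
\label{eq:small}
\end{equation}

Theorems~\ref{thm:erm} and \ref{thm:error} concern objectives that satisfy the first or both of the following conditions.
\begin{enumerate}[leftmargin=*]
\item Mean-square smoothness, which implies that $F$ is $L$-smooth:
\begin{equation}
\frac1N\sum_{n=1}^N\|\nabla f_n(\wts)-\nabla f_n(\wts')\|^2\le L^2\|\wts-\wts'\|^2 .
\label{eq:smooth}
\end{equation}
\item The PL condition, which is the consequence of strong convexity used in \cite{dutta2018}:
\begin{equation}
2c\,(F(\wts)-F^*)\le\|\nabla F(\wts)\|^2 .
\label{eq:pl}
\end{equation}
\end{enumerate}

\section{MAIN RESULTS}
\label{sec:main}

\subsection{THE PRICE OF SYNCHRONY}

The time scales that matter lie between $T(1)$ and $T(P)=1$. Let $u_k=2^{-k}$, and let $s$ be the largest integer with $u_s\ge T(1)$. Then $0\le s\le\log_2P$. Define
\begin{equation}
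\Pi(G,P)=\sup\left\{\sum_{k=0}^{s}\frac{T\big(\theta_k\Gamma(u_k)\big)}{u_k}\ :\ \theta_k\ge0,\ \sum_{k=0}^s\theta_k\le1\right\}.
\label{eq:Pi}
\end{equation}
To interpret this, suppose that a share $\theta_k$ of the learners works in cycles of length $u_k$. It delivers about $\theta_k\Gamma(u_k)$ gradients per cycle. The $k$-th term is the time that all $P$ learners need to reproduce one time unit of this work, cycle by cycle. Each term is at most $1$, and $1\le\Pi\le s+1$.

We also need a tail parameter, $\lambda=\sup_{t}\{-\ln\Pr(X>t+1\mid X>t)\}$, where $t\ge0$ and $\Pr(X>t)>0$. It does not depend on $P$, and it is finite whenever $X$ has a bounded hazard rate. We write $\log^*$ for the iterated logarithm.

\begin{thm}
\label{thm:price}
There are universal constants $C_1,C_2>0$ such that, for every $G$ and $P$,
$$C_1\,\Pi(G,P)\ \le\ \PoS(G,P)\ \le\ C_2\big(\Pi(G,P)+\min\{\lambda,\log^*P\}\big).$$
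More strongly, every asynchronous algorithm has a synchronous simulation that, on every instance, has the same output distribution and an expected runtime larger by at most the factor on the right.
\end{thm}

The simulation uses no property of the objective. It works equally well if jobs return stochastic gradients, function values or Hessians. We prove the upper bound in Section~\ref{sec:simulation} and the lower bound in Appendix~\ref{app:pricelower}.

\begin{coro}
\label{coro:price}
Uniformly over all $G$, we have $\PoS(G,P)=O(\log P/\log\log P)$ as $P\to\infty$. For fixed distributions, the orders of growth in Table~\ref{tab:price} hold. In particular, the uniform bound is attained.
\end{coro}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
SERVICE TIME & PRICE OF SYNCHRONY\\
\midrule
Exponential, or any new-shorter-than-used distribution & $\Theta(1)$\\
Shifted exponential, Pareto & $\Theta(1)$\\
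Gamma with shape $\beta\ge1$ & $\Theta\big((\log P)^{1-1/\beta}\big)$\\
Log-normal & $\Theta(\sqrt{\log P})$\\
Proportional to $2^{-Z}$, with $Z\sim\mathrm{Poisson}(1)$ & $\Theta(\log P/\log\log P)$\\
\bottomrule
\end{tabular}
\caption{The largest speed-up that asynchrony can give on any problem.}
\label{tab:price}
\end{table}

A distribution is new-shorter-than-used if $\Pr(X>t+u\mid X>t)\ge\Pr(X>u)$ for all $t,u\ge0$. The analysis in \cite{dutta2018} points to this class as favorable for asynchronous SGD. Once both sides use their best algorithms, asynchrony gains only a constant factor there. Large gains come from the lower tail of $X$, when rare fast completions are spread over many time scales.

\subsection{OPTIMAL ERROR-RUNTIME TRADE-OFFS}

The problem behind the lower bound of Theorem~\ref{thm:price} is tailored to $G$. We now turn to two standard classes. Let $\ell=\lfloor\log_4N\rfloor$ and
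\begin{equation}
T_k=T(4^k),\qquad a_k=\frac{T_k}{2^k},\qquad a=(a_0,\dots,a_\ell).
\end{equation}

\begin{thm}
\label{thm:erm}
There is a universal constant $C_0$ such that the following hold for every $G$, $P$ and $N$. The dimension is unrestricted, and all implied constants are universal.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Consider the instances that satisfy \eqref{eq:smooth} and \eqref{eq:pl}, with the goal $\E{F(\hat\wts)-F^*}\le\epsilon\,(F(\wts_0)-F^*)$. If $\kappa=L/c\ge C_0\sqrt N$ and $\epsilon\le1/32$, then
$$\Rs=\Theta\left(\|a\|_1\,\kappa\log\frac1\epsilon\right),\qquad \Ra=\Theta\left(\|a\|_2\,\kappa\log\frac1\epsilon\right).$$
\item Consider the instances that satisfy \eqref{eq:smooth} and $F(\wts_0)-F^*\le\Delta$, with the goal $\E{\|\nabla F(\hat\wts)\|^2}\le\epsilon$. If $L\Delta/\epsilon\ge C_0\sqrt N$, then
$$\Rs=\Theta\left(\|a\|_1\frac{L\Delta}{\epsilon}\right),\qquad \Ra=\Theta\left(\|a\|_2\frac{L\Delta}{\epsilon}\right).$$
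\end{enumerate}
\end{thm}

The upper bounds are proved in Section~\ref{sec:schedule} and the lower bounds in Appendix~\ref{app:ermlower}.

\begin{coro}
\label{coro:erlang}
Let $X$ be Erlang-2, that is, a sum of two i.i.d.\ exponentials, and let $N=P$. Then $\|a\|_1=\Theta(\log P/\sqrt P)$ and $\|a\|_2=\Theta(\sqrt{\log P}/\sqrt P)$. For both problems of Theorem~\ref{thm:erm}, $\Rs/\Ra=\Theta(\sqrt{\log P})$.
\end{coro}

By Table~\ref{tab:price} with $\beta=2$, no problem has a larger gap under this distribution, up to a constant.

\begin{rem}
The bound for PAGE with batch size $B$ and refresh probability $p$ \cite{page,freya}, with batches charged at their collection times, is of order
$$\frac{L\Delta}{\epsilon}\left(1+\sqrt{\frac{1-p}{pB}}\right)\big(pT(N)+(1-p)T(B)\big).$$
In the setting of Corollary~\ref{coro:erlang}, the factor multiplying $L\Delta/\epsilon$ is $\Omega(1)$ if $p\ge1/2$ or $B\ge P$. Otherwise it is $\Omega(\sqrt{B/P}+(BP)^{-1/4})=\Omega(P^{-1/3})$. Theorem~\ref{thm:erm} improves this polynomially, to $\sqrt{\log P}\,P^{-1/2}$.
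\end{rem}

\subsection{MULTI-SCALE STALENESS COMPENSATION}
\label{sec:algorithm}

The method behind Theorem~\ref{thm:erm} runs in epochs of $H=2^\ell$ iterations. Within an epoch we write the iterates as $\wts_0,\dots,\wts_H$, and set $\wts_j=\wts_0$ for $j<0$. For a \emph{level} $k\ge0$ and an integer $i$, define the second difference
$$\dd_{k,i}(n)=\nabla f_n(\wts_{i2^k})-2\nabla f_n(\wts_{(i-1)2^k})+\nabla f_n(\wts_{(i-2)2^k}).$$

\noindent\textbf{Proposed Algorithm.} An epoch begins by computing $\nabla F(\wts_0)$ exactly. For $k<\ell$ and $0<i2^k<H$, \emph{batch} $(k,i)$ is issued at iteration $i2^k$. It draws $4^k$ independent uniform indices, and attempts to evaluate $\dd_{k,i}$ at each of them. These evaluations succeed independently with a known probability $\pi_k\ge1/4$, as arranged in Section~\ref{sec:schedule}. Let $\hat\dd_{k,i}$ be the sum of the successful evaluations divided by $\pi_k4^k$. The update is
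\begin{equation}
\wts_{j+1}=\wts_j-\eta\,\gest_j,\qquad \gest_j=\nabla F(\wts_0)+\sum_{k<\ell}\sum_{i\ge1}\alpha_{k,i}(j)\,\hat\dd_{k,i},
\label{eq:update}
\end{equation}
where, with $x=j/2^k-i$,
\begin{equation}
\alpha_{k,i}(j)=\begin{cases}
x+1&\text{if }1\le x<2,\text{ or if }2\le x<3\text{ and }i\text{ is odd},\\
x/2&\text{if }2\le x<4\text{ and }i\text{ is even},\\
0&\text{otherwise.}
\end{cases}
\label{eq:alpha}
\end{equation}
The next epoch starts from $\wts_H$. A batch of level $k$ is first used $2^k$ iterations after it is issued, so larger batches are allowed to be more stale.

\begin{thm}
\label{thm:error}
Under \eqref{eq:smooth}, run this algorithm with $\eta=1/(60L)$ for $J$ iterations, where $J$ is a multiple of $H$. Let $\hat\wts$ be chosen uniformly from the first $J$ iterates, and let $\wts_0$ be the initial point of the run. Then
$$\E{\|\nabla F(\hat\wts)\|^2}\le\frac{120L\,(F(\wts_0)-F^*)}{J}.$$
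\end{thm}

The proof is in Appendix~\ref{app:error}. Second differences at different scales are almost orthogonal, which is a basic fact of Littlewood--Paley theory. This keeps the number of levels out of the bound.

\section{RUNTIME ANALYSIS}
\label{sec:runtime}

\subsection{COLLECTING AND COUNTING GRADIENTS}

A \emph{task} is a gradient that we want to obtain. It may be attempted by several jobs. None of the procedures below reads a gradient, so each fits within one round.

\begin{lem}[Collecting gradients]
\label{lem:collect}
Suppose that $B$ tasks are given.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $M\,\Gamma(W)\ge PB$, then in time $5W$, $M$ learners can complete each task independently with a common known probability of at least $1-1/e$.
\item If $B\le P$, $p\le1/2$, $K>0$ and $K\ge Bp$, then in time $6T(K)$, the $P$ learners can complete each task independently with a common known probability of at least $p$.
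\item If $B\le4^k$, the $P$ learners can complete all tasks in expected time at most $15\sum_{i=0}^kT(4^i)$.
\item If $B\le P$, the $P$ learners can complete all tasks in expected time $O(\log^*P)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose a deadline $v\le W$ with $G(v)/v\ge\Gamma(W)/(2PW)\ge B/(2MW)$. Give each task $r=\lceil1/G(v)\rceil\le2/G(v)$ attempts of length $v$. It succeeds with probability $1-(1-G(v))^r\ge1-1/e$. The time used is $v\lceil Br/M\rceil\le W+4W$.

(b) Choose $v\le T(K)$ with $G(v)/v\ge K/(2PT(K))$, and take $r=\lceil2p/G(v)\rceil$. The success probability is at least $1-e^{-2p}\ge p$. The time used is
$$v\lceil Br/P\rceil\le2v+\frac{2Bpv}{PG(v)}\le6T(K).$$

(c) While the number of unfinished tasks lies in $(4^{i-1},4^i]$, apply (a) with $M=P$ and $W=T(4^i)$. By Markov's inequality, the number is still in this range after $l$ applications with probability at most $\min\{1,4e^{-l}\}$. The sum of these bounds over $l\ge0$ is less than $3$.

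(d) We use the increasing replication familiar from parallel load balancing \cite{lenzen2011}. Three applications of (a) with $M=B=W=1$ let one learner complete one task in time $15$, with failure probability at most $e^{-3}$. When $B'$ tasks remain, give $x=\lfloor P/B'\rfloor$ learners to each. With probability at least $1/2$, at most $2B'e^{-3x}$ tasks survive. In that case we are done, or the next value of $x$ is at least $\lfloor xe^{3x}/2\rfloor\ge2^x$. Since $x$ never decreases and never exceeds $P$, the expected number of steps is $O(\log^*P)$.
\end{proof}

The next lemma is a form of Wald's identity. It limits what any cancellation policy can achieve.

\begin{lem}[Counting completions]
\label{lem:wald}
Suppose that each job is assigned at its launch a function $\psi\ge0$, possibly depending on the past, such that
\begin{equation}
P\,\E{\psi(X)\one\{X\le u\}}\le C\min\{u,1\}\qquad\text{for all }u\in[0,\infty].
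\label{eq:waldcond}
\end{equation}
Then the expected sum of $\psi(X)$ over the completed jobs is at most $2C\,\E{\tau}$. Condition \eqref{eq:waldcond} holds with $C=1$ for the constant function $1/P$ and for each function
$$\psi_K(x)=\frac{T(K)}{K}\one\{x<T(K)\}.$$
\end{lem}

\begin{proof}
Number the jobs in order of launch. Let $U_i$ be the time for which job $i$ would run before cancellation if $X_i$ were replaced by $\infty$, with $U_i=0$ if it is never launched. The pair $(U_i,\psi)$ is independent of $X_i$. The real and modified executions agree until job $i$ completes. So the job completes exactly when $X_i\le U_i$, and it occupies its learner for time $\min\{X_i,U_i\}$. Since $G(x)\le x$,
$$\E{\min\{X,u\}}\ge\int_0^{\min\{u,1\}}(1-x)\,dx\ge\tfrac12\min\{u,1\}.$$
The expected contribution of each job is therefore at most $2C/P$ times its expected occupation time. The occupation times sum to at most $P\tau$, which proves the first claim.

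The constant $1/P$ satisfies \eqref{eq:waldcond} because $G(u)\le\min\{u,1\}$. If $K\ge P$, then $\psi_K\le1/P$. If $K<P$, then \eqref{eq:small} bounds the left side of \eqref{eq:waldcond} by $\min\{u,T(K)\}\le\min\{u,1\}$.
\end{proof}

\subsection{RUNTIME OF THE SYNCHRONOUS SIMULATION}
\label{sec:simulation}

\begin{proof}[\textbf{Proof of the upper bound in Theorem~\ref{thm:price}}]
The PS runs the given algorithm on $P$ virtual learners with a virtual clock. It pauses this clock whenever it runs a real round. Throughout the proof, $\tau$ is the virtual runtime.

A virtual job is \emph{undecided} until its service time has been fixed. Its \emph{age} is the virtual time since its launch. Suppose that a job is known to have $X>x$. To \emph{test it on $(x,x']$}, let $p=\Pr(X\le x'\mid X>x)$, and attempt its gradient in a real round with a known success probability $p'\ge p$. If the attempt succeeds, accept it with probability $p/p'$. On acceptance, store the gradient and draw $X$ from its conditional law on $(x,x']$. Otherwise, record that $X>x'$. A test with $p=0$ is simply recorded as a rejection. Stored gradients are handed to the algorithm at their virtual completion times, unless it has cancelled the jobs.

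The simulator applies three rules.
\begin{enumerate}[leftmargin=*]
\item \emph{Short jobs.} At launch, use a private coin to decide whether $X\le u_s/2$, and if so draw $X$. If such a job reaches completion, compute its gradient at that moment by Lemma~\ref{lem:collect}(c).
\item \emph{Intermediate jobs.} For each $k=s,s-1,\dots,1$, stop at every positive multiple of $u_k/4$. Take the running undecided jobs whose ages lie in $(u_k/4,u_k/2]$, and test them together on $(u_k/2,u_k]$.
\item \emph{Long jobs.} Stop at every positive multiple of $1/4$, and take the running undecided jobs of age greater than $1/4$. If $\log^*P\le\lambda$, compute all their gradients by Lemma~\ref{lem:collect}(d), and draw their service times conditionally on $X>1/2$. Otherwise, test a job at its $i$-th such stop on $((i+1)/4,(i+2)/4]$.
\end{enumerate}

\emph{Correctness.} A job that remains running and undecided meets exactly one stop of each level $k$ in rule 2, in the order $s,\dots,1$. It then meets the stops of rule 3. At every test on $(x,x']$, its age is at most $x$. So every service time is fixed, and every gradient is available, by the time it is needed. Given the entire past, the tests of a round are independent, and each is accepted with exactly its conditional probability $p$. The procedure therefore reveals i.i.d.\ service times with law $G$, one interval at a time. The virtual execution has the same law as a real execution of the given algorithm.

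\emph{Cost of rule 1.} Each short job that completes costs at most $15T(1)$ in expectation. Since $u_s/2<T(1)$, Lemma~\ref{lem:wald} with $\psi_1$ bounds the expected total by $30\,\E{\tau}$.

\emph{Cost of rule 2.} At level $k\ge1$ we have $p\le G(u_k)\le\min\{1/2,\Gamma(u_k)/P\}$. By Lemma~\ref{lem:collect}(b), a stop with $B$ jobs costs at most $6T(B\,\Gamma(u_k)/P)$. Let $B_k$ be the total number of jobs tested at level $k$, and set
$$\theta_k=\frac{B_ku_k}{8P\tau}.$$
Each of these jobs occupied a virtual learner while its age was in $(u_k/8,u_k/4]$. These age ranges are disjoint for different $k$, so $\sum_k\theta_k\le1$ on every sample path.

A level with $\theta_k=0$ costs nothing. Otherwise put $\bar K=\theta_k\Gamma(u_k)$. The monotonicity of $T(K)$ and $T(K)/K$ gives $T(K)\le T(\bar K)(1+K/\bar K)$ for all $K$. There are at most $4\tau/u_k$ stops of level $k$, and their values of $K=B\,\Gamma(u_k)/P$ sum to $8\tau\bar K/u_k$. So level $k$ costs at most $72\,\tau\,T(\bar K)/u_k$. By \eqref{eq:Pi}, rule 2 costs at most $72\,\Pi\,\tau$.

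\emph{Cost of rule 3.} There are at most $4\tau$ stops, each with at most $P$ jobs. In the first case a stop costs $O(\log^*P)$ in expectation. In the second case every test has $p\le1-e^{-\lambda}$. It is then enough to apply Lemma~\ref{lem:collect}(a) $\lceil\lambda\rceil$ times with $M=P$ and $W=1$, at a cost of $5\lceil\lambda\rceil$.

Adding the three costs and using $\Pi\ge1$ completes the proof.
\end{proof}

\subsection{RUNTIME OF THE MULTI-SCALE ALGORITHM}
\label{sec:schedule}

\begin{lem}[Runtime of an epoch]
\label{lem:epoch}
An epoch of the algorithm in Section~\ref{sec:algorithm} can be run synchronously in expected time $O(H\|a\|_1)$, and asynchronously in expected time $O(H\|a\|_2)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:collect}(c) and $T_{\ell+1}\le4T_\ell$, the exact gradient costs at most $15\sum_{k\le\ell+1}T_k\le90H\|a\|_\infty$ in expectation. We run each batch by three applications of Lemma~\ref{lem:collect}(a), one for each of its three points. This gives $\pi_k\ge(1-1/e)^3>1/4$.

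\emph{Synchronous schedule.} Run every batch when it is issued, using all the learners. Level $k$ has at most $H/2^k$ batches, each costing $15T_k$. The total is at most $15H\|a\|_1$.

\emph{Asynchronous schedule.} Let $\delta=6\|a\|_2$, and let every iteration last $15\delta$. Give each level $k<\ell$ with $4^k<P$ its own pool of
$$M_k=\left\lceil P4^k/\Gamma(2^k\delta)\right\rceil$$
learners. By Lemma~\ref{lem:collect}(a), the pool finishes a batch in time $15\cdot2^k\delta$. This is $2^k$ iterations, so the batch is ready when it is first needed and before the next one starts.

We check that the pools fit. For each $k$, let $i\le\ell$ be the largest index with $T_i\le2^k\delta$. It exists because $T_k\le2^k\delta$. Since $\Gamma(t)/t$ is non-decreasing,
$$\frac{4^k}{\Gamma(2^k\delta)}\le\frac{2^kT_i}{\delta\,4^i}.$$
If $i<\ell$, then $2^k\delta<T_{i+1}\le4T_i$. The levels $k$ that share this $i$ have $\sum2^k\le8T_i/\delta$, so they contribute at most $8a_i^2/\delta^2$. The levels with $i=\ell$ contribute at most $a_\ell/\delta$. The total is at most $8/36+1/6<1/2$. Rounding adds at most $\lceil\log_4P\rceil\le P/2$ learners, so $\sum_kM_k\le P$.

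Finally, consider the levels with $4^k\ge P$. When such a batch is issued, all pools are between batches. We pause the iterations and run it on all the learners. These levels have $a_k=2^k/P$, so their total cost is at most $30H\|a\|_\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorem~\ref{thm:erm}}]
Recall that $H\le\sqrt N$. For (b), take a multiple $J$ of $H$ between $120L\Delta/\epsilon$ and $121L\Delta/\epsilon$, and apply Theorem~\ref{thm:error} and Lemma~\ref{lem:epoch}. For (a), take $J$ between $120\kappa$ and $121\kappa$. Theorem~\ref{thm:error} and \eqref{eq:pl} show that the expected error is halved. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times, each time starting from the previous output.
\end{proof}

\section{CONCLUSIONS}

With i.i.d.\ service times and cancellation, stale gradients can beat every synchronous algorithm by a margin that grows with the number of learners. This happens already for smooth finite sums with Erlang-2 service times. On no problem does the margin exceed $O(\log P/\log\log P)$, and formula \eqref{eq:Pi} gives its order for each distribution up to an additive $O(\log^*P)$.

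Our results rely on a known distribution $G$ and on free communication and cancellation. Asynchrony may be worth more when barriers are expensive or slowdowns persist across restarts. The hard instances are non-convex, so Theorem~\ref{thm:erm}(a) gives only an upper bound for strongly convex risks. Theorem~\ref{thm:price} limits the gain from asynchrony for those risks too, but we have not determined its exact order there.

\appendix

\section{EVALUATING THE PRICE OF SYNCHRONY}

\begin{proof}[Proof of Corollary~\ref{coro:price}]
\emph{Uniform bound.} Every $x\in[0,1]$ satisfies $x\le\sum_{i\ge1}2^{-i}\one\{x>2^{-i}\}$. Also, $T(K)>u$ holds exactly when $K>\Gamma(u)$. Hence the sum in \eqref{eq:Pi} is at most
$$\sum_{i\ge1}2^{-i}\,\#\{0\le k\le s:\ \theta_k\Gamma(u_k)>\Gamma(u_{k+i})\}.$$
Fix $i$ and a number $R>1$. Each index $k$ that is counted falls into one of three cases.
\begin{itemize}[leftmargin=*]
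\item $k>s-i$. There are at most $i$ such indices.
\item $\theta_k>1/R$. There are at most $R$ such indices.
\item $k\le s-i$ and $\Gamma(u_k)/\Gamma(u_{k+i})>R$. For $k\le s-i$ these ratios are all at least $1$. Their product is at most $P^i$, because $1\le\Gamma(u_s)\le\Gamma(u_0)=P$. So there are at most $i\ln P/\ln R$ such indices.
\end{itemize}
Thus $\Pi\le2+R+2\ln P/\ln R$. Take $R=\sqrt{\ln P}$ and apply Theorem~\ref{thm:price}.

\emph{New-shorter-than-used.} Here $1-G(u)\ge(1-G(u/n))^n$, so $G(u)\le nG(u/n)$ for all $n$. It follows that $\Gamma(t)=Pt$ for all $t$, and $\Pi=1$. Moreover $\Pr(X>1)\ge(1-1/n)^n$ for all $n$, which gives $\lambda\le1$.

The next four distributions have bounded hazard rates, so $\lambda<\infty$ and $\PoS=\Theta(\Pi)$.

\emph{Shifted exponential and Pareto.} Since $X$ is bounded away from zero, so is $T(1)$. Thus $s=O(1)$.

\emph{Gamma.} We have $G(u)=\Theta(u^\beta)$ on $(0,1]$. So $\Gamma(t)=\Theta(Pt^\beta)$ for $t\le1$, $T(K)=\Theta((K/P)^{1/\beta})$ for $K\le P$, and $s=\Theta(\log P)$. Hence $\Pi$ is of order $\max_\theta\sum_k\theta_k^{1/\beta}=(s+1)^{1-1/\beta}$.

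\emph{Log-normal.} Suppose first that a distribution satisfies
\begin{equation}
\Gamma(u_k)>k\,\Gamma(u_{k+1})\qquad\text{for all large }k.
\label{eq:steep}
\end{equation}
For large $s$, choose $\theta_k=1/k$ for $s/2<k\le s$. These shares sum to at most $1$, and each of their terms in \eqref{eq:Pi} exceeds $1/2$. So $s/4\le\Pi\le s+1$. For the log-normal distribution, the Gaussian tail estimate shows that $G(u)/u$ is increasing near zero, that $\ln(1/G(u_k))=\Theta(k^2)$, and that $G(u_k)/G(u_{k+1})=e^{\Theta(k)}$. So \eqref{eq:steep} holds and $s=\Theta(\sqrt{\log P})$.

\emph{The last row.} For $X=2^{-Z}$, the supremum of $G(u)/u$ is $\rho=2(1-1/e)\in(1,2)$. In our unit of time, $X=\rho2^{-Z}$. Since $\Pr(Z\ge i)\ge(i+1)\Pr(Z\ge i+1)$, we get $\Gamma(u_k)=(2P/\rho)\Pr(Z\ge k+1)=\Theta(P/(k+1)!)$. So \eqref{eq:steep} holds and $s=\Theta(\log P/\log\log P)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:erlang}]
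The gamma calculation with $\beta=2$ gives $a_k=\Theta(P^{-1/2})$ for all $0\le k\le\lfloor\log_4P\rfloor$.
\end{proof}

\section{ERROR ANALYSIS PROOFS}
\label{app:error}

The two lemmas below concern an arbitrary sequence of vectors $(\vv_j)_{j\le H}$ with $\vv_j=\vv_0$ for $j\le0$. Put $\dd_{k,i}=\vv_{i2^k}-2\vv_{(i-1)2^k}+\vv_{(i-2)2^k}$, which is zero for $i\le0$.

\begin{lem}
\label{lem:identity}
For $0\le j<H$, we have $\vv_j=\vv_0+\dd_{0,j}+\sum_{k<\ell}\sum_{i\ge1}\alpha_{k,i}(j)\,\dd_{k,i}$.
\end{lem}

\begin{proof}
Let $\Lambda_{k,i}$ be the affine function of $j$ that agrees with $\vv_j$ at $j=(i-1)2^k$ and at $j=i2^k$. Comparing slopes at a shared point gives
$$\Lambda_{k,i}(j)-\Lambda_{k,i-1}(j)=\Big(\frac{j}{2^k}-i+1\Big)\dd_{k,i},\qquad
\Lambda_{k,2m}(j)-\Lambda_{k+1,m}(j)=\frac12\Big(\frac j{2^k}-2m\Big)\dd_{k,2m}.$$
Define the extrapolation $E_k(j)=\Lambda_{k,\lfloor j/2^k\rfloor-1}(j)$, and choose $m$ with $2m+2\le j/2^k<2m+4$. Then $E_{k+1}(j)=\Lambda_{k+1,m}(j)$. Also, $E_k(j)$ equals $\Lambda_{k,2m+1}(j)$ if $j/2^k<2m+3$, and $\Lambda_{k,2m+2}(j)$ otherwise. The two displayed identities and \eqref{eq:alpha} now give
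$$E_k(j)-E_{k+1}(j)=\sum_i\alpha_{k,i}(j)\,\dd_{k,i}.$$
Sum over $k<\ell$, and use $E_0(j)=\vv_j-\dd_{0,j}$ and $E_\ell(j)=\vv_0$.
\end{proof}

\begin{lem}
\label{lem:bessel}
$\displaystyle\sum_{k<\ell}\ \sum_{0<i2^k\le H}2^{-k}\|\dd_{k,i}\|^2\le24\sum_{j=1}^{H}\|\vv_j-\vv_{j-1}\|^2$.
\end{lem}

\begin{proof}
Let $I_{k,i}$ be the set of integers in $((i-1)2^k,i2^k]$, and let $\phi_{k,i}=2^{-k/2}(\one_{I_{k,i}}-\one_{I_{k,i-1}})$. Then $2^{-k/2}\dd_{k,i}=\sum_j\phi_{k,i}(j)(\vv_j-\vv_{j-1})$. It suffices to show that the Gram matrix of the functions $\phi_{k,i}$ has absolute row sums at most $24$.

Entries from the same level contribute at most $2+1+1$ to a row. Now let $k<k'$. The function $\phi_{k',i'}$ is constant on each block $I_{k,i}$. So $\langle\phi_{k,i},\phi_{k',i'}\rangle$ is $2^{k/2}$ times the jump of $\phi_{k',i'}$ at $(i-1)2^k$. This function jumps only at three consecutive multiples of $2^{k'}$, by $1$, $2$ and $1$ times $2^{-k'/2}$ in absolute value. Summing the absolute inner products over $i$, or over $i'$, therefore gives at most $4\cdot2^{-(k'-k)/2}$. Each row sum is at most $4+8\sum_{l\ge1}2^{-l/2}<24$.
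\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Consider one epoch. Let $V=\sum_{j<H}\E{\|\wts_{j+1}-\wts_j\|^2}$, and let $\bar\dd_{k,i}$ be the average of $\dd_{k,i}(n)$ over $n$. Lemma~\ref{lem:identity} with $\vv_j=\nabla F(\wts_j)$ gives
$$\gest_j-\nabla F(\wts_j)=\mathbf e_j-\bar\dd_{0,j},\qquad \mathbf e_j=\sum_{k,i}\alpha_{k,i}(j)\,(\hat\dd_{k,i}-\bar\dd_{k,i}).$$

Order the batches by the iteration at which they are issued, breaking ties by level. The three points of a batch are determined by earlier batches. Its indices and service times are independent of those batches. So the errors $\hat\dd_{k,i}-\bar\dd_{k,i}$ are martingale differences, and hence orthogonal in expectation. Since $\pi_k\ge1/4$,
$$\E{\|\hat\dd_{k,i}-\bar\dd_{k,i}\|^2}\le\frac{4}{4^k}\cdot\frac1N\sum_n\E{\|\dd_{k,i}(n)\|^2}.$$
The coefficients \eqref{eq:alpha} are deterministic and satisfy $\sum_j\alpha_{k,i}(j)^2\le32\cdot2^k$. Apply Lemma~\ref{lem:bessel} to $\vv_j=\nabla f_n(\wts_j)$ for each $n$, and then use \eqref{eq:smooth}. This yields
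$$\sum_{j<H}\E{\|\mathbf e_j\|^2}\le32\cdot4\cdot24\,L^2V=3072L^2V.$$
Smoothness of $F$ gives $\sum_{j<H}\E{\|\bar\dd_{0,j}\|^2}\le4L^2V$. By Minkowski's inequality,
\begin{equation}
\sum_{j<H}\E{\|\gest_j-\nabla F(\wts_j)\|^2}\le(\sqrt{3072}+2)^2L^2V\le3300L^2V.
\label{eq:track}
\end{equation}

Smoothness also gives the usual descent inequality
$$F(\wts_{j+1})\le F(\wts_j)-\frac\eta2\|\nabla F(\wts_j)\|^2-\frac12\Big(\frac1\eta-L\Big)\|\wts_{j+1}-\wts_j\|^2+\frac\eta2\|\gest_j-\nabla F(\wts_j)\|^2 .$$
Sum it over the epoch and take expectations. We have $1/\eta-L=59L$ and $3300\,\eta L^2=55L$. By \eqref{eq:track}, the last two terms have a non-positive total, so
$$\frac\eta2\sum_{j<H}\E{\|\nabla F(\wts_j)\|^2}\le\E{F(\wts_0)-F(\wts_H)}.$$
Summing over the epochs proves the theorem.
\end{proof}

\section{LOWER BOUND PROOFS}

\subsection{A chain that satisfies the PL condition}

Let $\sigma(x)$ equal $0$ for $x\le0$, $\sin^2(\pi x/2)$ on $[0,1]$, and $1$ for $x\ge1$. Put
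$$\Psi(y)=\sigma(2y-1),\qquad\Phi(y)=\sigma\big((y+2)/4\big),\qquad \Upsilon(y)=\min\{y+\tfrac12,0\}^2.$$
Fix integers $D\ge2$ and $m\ge1$, and let $q=1-1/D$. For $z\in\mathbb R^{2mD}$, write $y_i=q^{-i/2}z_i$ and $y_0=1$. Define
\begin{equation}
h(z)=\sum_{i=1}^{2mD}q^i\big[1-\Psi(y_{i-1})\Phi(y_i)+\Upsilon(y_i)\big].
\label{eq:chain}
\end{equation}
Then $h\ge0$, and $h$ vanishes at the point $z^*$ where $y_i=2$ for all $i\ge1$. Its partial derivatives are given by
\begin{equation}
-\frac{\partial h}{\partial z_i}=q^{i/2}\big[\Psi(y_{i-1})\Phi'(y_i)+|\Upsilon'(y_i)|+q\,\Psi'(y_i)\Phi(y_{i+1})\big],
\label{eq:partial}
\end{equation}
with the last term omitted for $i=2mD$. All three terms are non-negative, and all vanish if $y_i\ge2$. Each partial derivative involves only three adjacent coordinates, and $1/2\le q<1$. So $\nabla h$ is $L_0$-Lipschitz for a universal constant $L_0\ge1$.

Next we hide the coordinates. Let $R=2\|z^*\|$, and let $U$ be a uniformly random $d\times2mD$ matrix with orthonormal columns. Let $\chi:\mathbb R^d\to\mathbb R^d$ be the radial map that fixes the ball of radius $2R$ and sends each radius $r>2R$ to $R(2+\tanh(r/R-2))$. It is $1$-Lipschitz, satisfies $\|\chi\|\le3R$, and has an $O(1/R)$-Lipschitz Jacobian. Define
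$$\hat h(x)=h(U^\top\chi(x))+4L_0\max\{\|x\|-R,0\}^2 .$$

\begin{lem}
\label{lem:chain}
The function $\hat h$ has minimum $0$, is $L_1$-smooth for a universal constant $L_1\ge1$, and satisfies $\hat h\le36D\|\nabla\hat h\|^2$.
\end{lem}

\begin{proof}
We first treat $h$. By \eqref{eq:partial},
$$\|\nabla h\|^2\ge\sum_iq^i\big[\Psi(y_{i-1})^2\Phi'(y_i)^2+4\Upsilon(y_i)\big].$$
Let $i_0$ be the first index with $y_{i_0}<1$, with $i_0=\infty$ if there is none. Then $\Psi(y_{i-1})=1$ for $i\le i_0$. We have $\Phi'^2=\frac{\pi^2}{16}\Phi(1-\Phi)$, so $1-\Phi(y_i)\le4\Phi'(y_i)^2$ for $i<i_0$. If $i_0$ is finite, the bracket at $i_0$ is at least $1/16$. Indeed, $\Phi'^2\ge\pi^2/128$ on $[-1,1]$, and $4\Upsilon\ge1$ below $-1$. Since $\sum_{i\ge i_0}q^i\le Dq^{i_0}$, we obtain
$$h\le(4+16D)\|\nabla h\|^2\le18D\|\nabla h\|^2.$$

Now let $z=U^\top\chi(x)$. Then $\|z-z^*\|\le3.5R$, so $\|\nabla h(z)\|\le3.5L_0R$ and $h(z)\le7L_0R^2$. The first bound and the properties of $\chi$ show that $\hat h$ is $O(1)$-smooth. Also $\hat h(Uz^*)=0$. For the last claim, write $e=\|x\|-R$ and consider three cases.
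\begin{itemize}[leftmargin=*]
\item If $e\le0$, then $\hat h=h(z)$ and $\|\nabla\hat h\|=\|\nabla h(z)\|$.
\item If $0<e\le R$, then $\nabla\hat h=U\nabla h(z)+8L_0e\,x/\|x\|$. By \eqref{eq:partial}, $\langle\nabla h(z),z\rangle\ge\langle\nabla h(z),z^*\rangle\ge-\frac R2\|\nabla h(z)\|$. So the cosine between the two summands is at least $-1/2$. It follows that $\|\nabla\hat h\|^2\ge\frac12(\|\nabla h(z)\|^2+64L_0^2e^2)$.
\item If $e>R$, then $\|\nabla\hat h\|\ge4L_0e$ and $\hat h\le11L_0e^2$.
\end{itemize}
The claim follows in each case.
\end{proof}

Let $A=72L_1$. By rescaling the argument and the value of $\hat h$, we can prescribe any smoothness constant $L'$ and any positive value at the origin. The PL constant is then at least $L'/(AD)$. We call the rescaled function a \emph{chain} with parameters $(D,m)$.

\subsection{Small error requires long sequences of jobs}

A \emph{chain instance} has $\wts_0=0$ and $F(\wts)=\sum_b\hat h_b(x_b)$. Here the $x_b\in\mathbb R^d$ are disjoint blocks of $\wts$, and the $\hat h_b$ are independent chains with parameters $(D_b,m)$. Each $f_n$ is a fixed linear combination of the chains. A job $(n,\wts)$ \emph{touches} chain $b$ if $\hat h_b$ appears in $f_n$. The \emph{weight} of chain $b$ is $\nu_b=\hat h_b(0)/F(0)$. Its \emph{depth} $r_b$ is the length of the longest sequence of completed jobs that touch it, each launched after the result of the previous one was read.

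\begin{lem}
\label{lem:depth}
Fix all parameters of a chain instance except $d$. Suppose that an algorithm achieves $\E{F(\hat\wts)}\le4^{-m}F(0)/8$, with an expected runtime that is bounded independently of $d$. Then, for all large $d$,
$$\sum_b\nu_b\frac{\E{r_b}}{D_b}\ge\frac m2 .$$
The expectations include the randomness of the instance.
\end{lem}

\begin{proof}
Give a job that touches $b$ the \emph{rank} $r+1$ on $b$, where $r$ is the largest rank on $b$ among the results read before its launch, or $0$ if there are none. Treat the output as a final job that touches every chain. Call a job \emph{good} if, on each chain that it touches, its query point has $|y_i|\le1/2$ for all $i>r$. At such a point, the terms $i\ge r+2$ of \eqref{eq:chain} equal $q^i$ and have zero gradient. So the answer to a good job is unchanged if we truncate \eqref{eq:chain} after term $r+1$. The truncated answer involves only the first $r+1$ columns of $U$.

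Consider an auxiliary execution in which every job receives its truncated answer. Condition on all service times and on the algorithm's random seed. Expose a column of a matrix $U$ only when a result that involves it is read. Given the history, the unexposed columns are uniformly distributed in the orthogonal complement of the exposed ones. Since $\|\chi\|\le3R$, Chebyshev's inequality shows that a job determined by this history fails to be good with probability $O(1/d)$. The constant depends only on the fixed parameters.

Stop the auxiliary execution at termination or at its $(M+1)$-th completion. The readings of new results divide it into at most $M+1$ phases. Each phase is determined by the columns exposed at its start. A job launched in a phase can be read only if it completes in that phase or is still running at its end. There are at most $(M+1)(P+1)$ such jobs in total. By a union bound, these jobs and the output are all good with probability $1-O(MP/d)$. On this event, the true and auxiliary executions agree up to the stopping time.

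By Lemma~\ref{lem:wald}, the true execution has at most $2P\,\E{\tau}$ completions in expectation. Choose $M$ large, and then $d$ large. With probability at least $3/4$, the true output is then good.

Suppose that the output is good and that $r_b<mD_b$. Then every term $i>mD_b$ of chain $b$ equals $q^i$. Since $q^{D_b}\ge1/4$, these terms sum to at least $\frac124^{-m}\sum_iq^i\ge\frac124^{-m}h(0)$. Therefore
$$\frac{4^{-m}}8\ \ge\ \frac{\E{F(\hat\wts)}}{F(0)}\ \ge\ \frac{4^{-m}}2\Big(\sum_b\nu_b\Pr(r_b<mD_b)-\frac14\Big).$$
So $\sum_b\nu_b\Pr(r_b\ge mD_b)\ge1/2$, which implies the claim.
\end{proof}

We also need upper bounds on the depth. Consider a family of $B$ chains such that each job touches at most one of them. Let $\bar r$ be their average depth. For $t>0$, let $n(t)$ be the number of completed jobs that touch the family and have service time less than $t$. The jobs of a sequence do not overlap in time, so at most $\tau/t$ of them take time $t$ or more. Hence every algorithm satisfies
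\begin{equation}
\bar r\le\frac{n(t)}B+\frac\tau t .
\label{eq:asyncdepth}
\end{equation}
In a synchronous algorithm, the jobs of a sequence lie in different rounds. Hence
\begin{equation}
\bar r\le\frac{n(t)}B+\#\{\text{rounds of length at least }t\}.
\label{eq:syncdepth}
\end{equation}
Below we bound the expected runtime on a random instance from below. Every realization belongs to the problem under consideration, so the same bound holds for the worst case.

\subsection{Lower bound on the price of synchrony}
\label{app:pricelower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:price}]
Since $\PoS\ge1$, we may assume that $\Pi\ge8$. Then $s\ge7$, and so $s+1\le P/2$. Choose shares $\theta_k$ whose sum in \eqref{eq:Pi} is at least $\Pi/2$. Write $K_k=\theta_k\Gamma(u_k)$ and $t_k=T(K_k)$.

Discard the indices with $K_k<1$. They contribute at most $\sum_{k\le s}T(1)/u_k\le2$. Group the others by the value of $\lfloor\log_2t_k\rfloor$, and keep the largest index in each group. Its term is at least a quarter of the group's total. The resulting set $S$ satisfies
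\begin{equation}
Z:=\sum_{k\in S}2^kt_k\ge\frac{\Pi}{16},\qquad\sum_{k\in S:\ t_k\le y}t_k\le3y\quad\text{for all }y>0.
\label{eq:sparse}
\end{equation}

\emph{The problem.} Each $f_n$ depends only on its own known block of coordinates and is $1$-smooth. For each $k\in S$, there are $\lceil K_k\rceil$ components of \emph{type} $k$. They satisfy the PL condition with constant $1/(AD_k)$, where $D_k=2^{k+1}$. The goal is $\E{F(\hat\wts)-F^*}\le(F(\wts_0)-F^*)/32$.

\emph{Asynchronous runtime.} Give type $k$ a pool of $M_k=\lceil\theta_kP/2\rceil$ learners. The pools fit, because $s+1\le P/2$. We have $M_k\Gamma(4u_k)\ge2PK_k\ge P\lceil K_k\rceil$. By Lemma~\ref{lem:collect}(a), in each cycle of length $20u_k$ the pool obtains the gradient of each of its components with probability at least $1/2$. Whenever it does, we take a gradient step of size $1$ on that component. A cycle multiplies the expected error of the component by at most $1-1/(2AD_k)$. So $\lceil7AD_k\rceil$ cycles suffice, and they take time at most $320A$. The pools run in parallel, so $\Ra\le320A$.

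\emph{Synchronous runtime.} Let each component be a single chain with $m=1$. Give type $k$ the parameter $D_k$ and the total weight $2^kt_k/Z$, split equally among its chains. Let $\bar r_k$ be their average depth. Lemma~\ref{lem:depth} gives $\sum_{k\in S}t_k\E{\bar r_k}\ge Z$.

Let $n_k$ count the completed jobs of type $k$ with service time less than $t_k$. Assign the function $\psi_{K_k}$ to each job of type $k$. Lemma~\ref{lem:wald} then gives $\sum_k(t_k/K_k)\E{n_k}\le2\,\E\tau$. Now apply \eqref{eq:syncdepth} with $t=t_k$, multiply by $t_k$, and sum over $S$. By \eqref{eq:sparse}, a round of length $y$ contributes at most $3y$. So $Z\le2\,\E\tau+3\,\E\tau$, and $\Rs\ge\Pi/80$.

The two bounds show that $\Rs\ge C_1\Pi\,\Ra$ for this problem.
\end{proof}

\subsection{Lower bounds for empirical risk minimization}
\label{app:ermlower}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:erm}]
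We first prove (a), assuming that $\kappa\ge4A\sqrt N$.

\emph{The instance.} Let $m=\lfloor\log_4(1/(8\epsilon))\rfloor$. Then $m\ge1$ and $m=\Theta(\log(1/\epsilon))$. For each level $0\le k\le\ell$, take $4^k$ chains $\hat h_{k,b}$, indexed by the residues $b$ modulo $4^k$. They have smoothness $L/2^{k+1}$ and parameter
$$D_k=\left\lfloor\frac{\kappa}{2^{k+1}A}\right\rfloor\ge\max\left\{2,\frac{\kappa}{2^{k+2}A}\right\}.$$
Let $p_{k,b}\ge4^{-k}/2$ be the fraction of indices $n$ with $n\equiv b\pmod{4^k}$. Define
$$f_n=\sum_{k}\frac{\hat h_{k,b}}{p_{k,b}}\bigg|_{b\,=\,n\bmod4^k}.$$
Then $F=\sum_{k,b}\hat h_{k,b}$. The blocks are disjoint, so the left side of \eqref{eq:smooth} is at most $\sum_{k,b}p_{k,b}^{-1}4^{-k-1}L^2\|x_{k,b}-x'_{k,b}\|^2$. Thus \eqref{eq:smooth} holds. Each chain has PL constant at least $c$, so \eqref{eq:pl} holds as well.

Give level $k$ a total weight $\nu_k$, to be chosen later, split equally among its chains. Levels of weight zero are left out. Let $\bar r_k$ be the average depth at level $k$. Lemma~\ref{lem:depth} gives
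\begin{equation}
\sum_k\nu_k2^k\,\E{\bar r_k}\ge Q:=\frac{\kappa m}{8A}.
\label{eq:need}
\end{equation}

\emph{Selecting the scales.} Call $k$ a \emph{peak} if $a_k\ge2^{-|k-i|/2}a_i$ for all $0\le i\le\ell$, and let $S$ be the set of peaks. Given $i$, choose $k$ to maximize $2^{-|k-i|/2}a_k$. By the triangle inequality, this $k$ is a peak, and $a_i\le2^{-|k-i|/2}a_k$. Summing over $i$ gives
\begin{equation}
\|a\|_1\le6\sum_{k\in S}a_k,\qquad\|a\|_2^2\le3\sum_{k\in S}a_k^2 .
\label{eq:peaks}
\end{equation}
Put $\mu_k=T_k/4^k$. For peaks $k<k'$, the definition gives $T_{k'}\ge2^{(k'-k)/2}T_k$ and $\mu_{k'}\le2^{-(k'-k)/2}\mu_k$. So a sum of values $T_k$, or of values $\mu_k$, over any set of peaks is at most $3.5$ times its largest term.

\emph{Counting fast jobs.} We claim that $\psi=\sum_{k\in S}\psi_{4^k}$ satisfies \eqref{eq:waldcond} with $C=7$. First let $u\le1$. By \eqref{eq:small}, the peaks with $T_k\le u$ contribute at most $\sum T_k\le3.5u$. If $k_0$ is the first peak with $T_{k_0}>u$, then $PG(u)\le u/\mu_{k_0}$. So the remaining peaks contribute at most $(u/\mu_{k_0})\sum\mu_k\le3.5u$. Now let $u>1$. The peaks with $T_k\le1$ contribute at most $3.5$. Any other peak has $\mu_k=1/P$, so there is at most one, and it contributes at most $1$. This proves the claim.

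Let $n_k$ be the number of completed jobs with service time less than $T_k$. Lemma~\ref{lem:wald} yields
\begin{equation}
\sum_{k\in S}\mu_k\E{n_k}\le14\,\E\tau .
\label{eq:budget}
\end{equation}

\emph{Synchronous algorithms.} Choose $\nu_k$ proportional to $a_k$ on $S$, and zero elsewhere. Each job touches exactly one chain of each level. So \eqref{eq:syncdepth} gives
$$T_k\bar r_k\le\mu_kn_k+T_k\,\#\{\text{rounds of length at least }T_k\}.$$
When we sum over $S$, a round of length $y$ contributes at most $3.5y$. Together with \eqref{eq:need} and \eqref{eq:budget}, this gives
$$Q\sum_{k\in S}a_k\le\sum_{k\in S}T_k\E{\bar r_k}\le18\,\E\tau.$$
By \eqref{eq:peaks}, $\E\tau\ge Q\|a\|_1/108$.

\emph{Asynchronous algorithms.} Let $Y=(\sum_{k\in S}a_k^2)^{1/2}$. For $k\in S$, let $e(k)$ be the least integer $e\ge0$ with $2^e\ge T_k/Y$. Since $a_k\le Y$, we have $e(k)\le k$. Moreover,
$$\mu_k4^{e(k)}\ge\frac{a_k^2}{Y}\,2^{e(k)},\qquad
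\sum_{k\in S}4^{e(k)-k}\le\sum_{k\in S}\Big(4^{-k}+\frac{4a_k^2}{Y^2}\Big)<6 .$$
Choose $\nu_e=\sum_{k\in S:\,e(k)=e}a_k^2/Y^2$. Apply \eqref{eq:asyncdepth} to the chains of level $e(k)$ with $t=T_k$, and multiply by $\mu_k4^{e(k)}$. The result is
$$\mu_k4^{e(k)}\,\bar r_{e(k)}\le\mu_kn_k+4^{e(k)-k}\tau .$$
Sum over $S$ and take expectations. By \eqref{eq:need}, the left side is at least $QY$. By \eqref{eq:budget}, the right side is at most $20\,\E\tau$. So \eqref{eq:peaks} gives $\E\tau\ge Q\|a\|_2/35$. This proves (a).

For (b), use the same instances with $F(0)=\Delta$, $c=16\epsilon/\Delta$ and $m=1$. If $\E{\|\nabla F(\hat\wts)\|^2}\le\epsilon$, then \eqref{eq:pl} gives $\E{F(\hat\wts)}\le\Delta/32$. The bounds above therefore apply with $\kappa=L\Delta/(16\epsilon)$. Taking $C_0=64A$ covers both parts.
\end{proof}

\end{document}
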